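# The Limits of Benign Degeneracy in Exact Boolean Moment–SOS Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang recently proved a linear error bound for the Douglas–Rachford residual around the whole optimal set of a Boolean Moment–SOS relaxation in quotient form. His hypotheses are a unique rank-one moment optimum and one strictly complementary certificate. The abstract theorem behind that result allows both optimal sets to be nontrivial, which suggests that the Boolean hypotheses could be weakened.

We prove a converse at every order $d\ge2$. Among exact, strictly complementary relaxations with more than one certificate, the error bound holds *if and only if* the moment optimum is unique. For every exact relaxation, strictly complementary or not, the bound forces a rank gap: the largest rank of an $N\times N$ certificate is either $N-1$ or at most $N/(d+1)$. In the excluded cases, fixed-parameter ADMM, sGS–ADMM and PDHG have error $\Omega(1/k)$ after $k$ steps, in the worst case over nearby starting points. One ingredient is a sharp rank inequality for strictly complementary semidefinite programs that satisfy the bound.

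The remaining strictly complementary case has a unique certificate of low rank. There the bound can hold with exponentially many minimizers. Deciding whether it holds is complete for the universal theory of the reals at each fixed order $d\ge2$.

## 1 Introduction

**Problem statement.** Let $f$ be a nonconstant polynomial on $\{\pm1\}^n$ with minimum $f_\star$. Its order-$d$ Moment–SOS relaxation is a semidefinite program (SDP) with matrices of size $N=\sum_{i\le d}\binom ni$. The relaxation is *exact* if $f-f_\star$ is a sum of squares of polynomials of degree at most $d$ on the cube. The Gram matrices of these decompositions are the *certificates*.

We call an SDP *benign* if, near its optimal set, the Douglas–Rachford residual is at least a constant times the distance to that set. This property gives splitting methods a local linear rate that is uniform over starting points.

**What is known.** Kang [Kan26, Theorem 4.3] proved that a Boolean relaxation is benign when its moment optimum is unique and of rank one, and some certificate is strictly complementary. For an exact relaxation, these hypotheses say that some certificate has rank $N-1$. For $d\ge2$ such a relaxation is degenerate: it has infinitely many certificates, and some of them lose rank.

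His proof uses a rigidity theorem that needs no uniqueness on either side. In the negative direction, he shows that tied minimizers destroy the bound at the full order $d=n$ [Kan26, Remark 4.4]. He asks which exact relaxations satisfy the conditions of the rigidity theorem. We study this question on the cube:

> *Which degenerate exact Boolean relaxations are benign, besides those with a certificate of rank $N-1$?*

**Main message: under strict complementarity, there are no others.** Here degenerate means that the certificate is not unique.

**Theorem 1.1 (Converse, informal).** *Let $2\le d\le n$. Suppose the order-$d$ relaxation of a nonconstant $f$ is exact and has no certificate of rank $N-1$. It is not benign if any one of the following holds:*

- *some certificate has rank greater than $N/(d+1)$;*
- *the relaxation is already exact at order $d-1$;*
- *it has a strictly complementary optimal pair and more than one certificate.*

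*In each case the three splitting methods have worst-case local error $\Omega(1/k)$. Benign relaxations with tied minimizers exist outside these cases. For fixed $d$, recognizing the benign relaxations among the exact, strictly complementary ones is $\forall\mathbb R$-complete, and in particular coNP-hard.*

The formal statements are Proposition 2.2 and Theorems 4.1 and 5.1.

**Contributions.**

(I) **A rank inequality** (§3). If a benign SDP has a strictly complementary pair of ranks $r,s\ge1$, then every optimal pair satisfies
$$\frac{\operatorname{rank}\bar X}{r}+\frac{\operatorname{rank}\bar S}{s}\ge1 .$$
Every pair of positive minimum ranks allowed by this inequality occurs.

(II) **The Boolean converse** (§4). In a benign exact relaxation of order $d\ge2$, one relation with affine coefficients among the squared polynomials forces a certificate of rank $N-1$. Counting these relations gives the rank gap, and (I) completes the converse. As an application, whenever Kang's theorem applies at order $d\ge2$ to a MAX-CUT instance with one spin fixed, the relaxation without that spin fixed is not benign.

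(III) **Benign ties and their complexity** (§5). We encode real quadratic feasibility in the error bound of an exact Boolean relaxation. The constraints are prescribed by the cube, so the encoding uses only the objective.

**Organization.** Section 2 isolates the obstruction used throughout. Appendix A covers related work, and Appendices B and C contain the deferred proofs for §5.

**Notation.** Let $\mathcal P_k$ be the space of functions of degree at most $k$ on the cube. We identify $\mathcal P_d$ with $\mathbb R^N$ through square-free coefficients, and write $p\odot g=(pg^\top+gp^\top)/2$. For a subspace $E$, the orthogonal projector onto $E$ is $P_E$, and $\mathbb S(E)$ is the space of symmetric matrices with range in $E$. Subscripts such as $F_{UV}$ denote blocks.

## 2 Stall Witnesses

Consider the SDP $\min\{\langle C,X\rangle:\mathcal AX=b,\ X\succeq0\}$, with $\mathcal A$ surjective, and assume it has a KKT pair. Put $\mathcal R=\operatorname{ran}\mathcal A^*$ and $\mathcal N=\ker\mathcal A$, with orthogonal projectors $\mathsf P$ and $\mathsf P^\perp$. Let $\Pi_+$ be the projection onto the positive semidefinite (PSD) cone, and let $\Pi_-=\mathrm{Id}-\Pi_+$. For $\sigma>0$ the Douglas–Rachford residual is
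$$\delta_\sigma(Z)=-\mathsf P\bigl(\Pi_+(Z)-\mathcal A^\dagger b\bigr)-\mathsf P^\perp\bigl(\Pi_-(Z)+\sigma C\bigr).$$
Its zero set $\mathcal Z_\star$ consists of the matrices $\bar X-\sigma\bar S$, where $\bar X$ is primal optimal and $\bar S$ is an optimal slack. The SDP is *benign* if, for some $\sigma,c,t_0>0$,
$$\|\delta_\sigma(Z)\|_F\ge c\operatorname{dist}(Z,\mathcal Z_\star)\quad\text{whenever }\operatorname{dist}(Z,\mathcal Z_\star)\le t_0. \tag{2.1}$$

Let $U$ be the sum of the ranges of all primal optima, and let $V$ be the corresponding sum for the slacks. Put $r=\dim U$ and $s=\dim V$. By averaging, each space is the range of a single optimal matrix. Always $U\perp V$, and the SDP is *strictly complementary* if $V=U^\perp$.

A *stall witness* is a pair of one of two kinds:

- a *dual witness* $(\bar X,F)$ has $\bar X$ optimal, $F\in\mathcal R\setminus\mathbb S(V)$, $F\bar X=0$ and $P_{V^\perp}FP_{V^\perp}=0$;
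- a *primal witness* $(\bar S,E)$ has $\bar S$ optimal, $E\in\mathcal N\setminus\mathbb S(U)$, $E\bar S=0$ and $P_{U^\perp}EP_{U^\perp}=0$.

Under strict complementarity, Kang's two kernel identities say precisely that there is no witness. We use his result in the following form.

**Theorem 2.1 ([Kan26, Theorem 3.2]).** *Suppose the SDP is strictly complementary, both optimal sets are compact, and $r,s\ge1$. If there is no stall witness, then (2.1) holds for every $\sigma>0$, with constants depending on $\sigma$.*

The opposite implication needs neither compactness nor strict complementarity. Let $T$ be the shadow map of ADMM or sGS–ADMM, with $\sigma>0$ and multiplier step $0<\tau<2$, or the PDHG map, with steps satisfying $\eta_x\eta_y\|\mathcal A\|^2<1$. These maps are described in [Kan26, §5].

**Proposition 2.2.** *If a stall witness exists, then (2.1) fails for every $\sigma$. Moreover, for each map $T$ above there is $c>0$ such that, for every $k\ge1$, some point $w$ within distance $1/k$ of $\operatorname{Fix}T$ satisfies $\operatorname{dist}(T^kw,\operatorname{Fix}T)\ge c/k$.*

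*Proof.* Let $(\bar X,F)$ be a dual witness, and let $S$ be an optimal slack with range $V$. In the blocks $V^\perp\oplus V$,
$$S=\begin{pmatrix}0&0\\0&\Sigma\end{pmatrix},\qquad F=\begin{pmatrix}0&B\\B^\top&D\end{pmatrix},\qquad \Sigma\succ0,\quad B\ne0 .$$
For small $t>0$, the Schur complement shows that
$$S_t=\begin{pmatrix}t^2B(\Sigma+tD)^{-1}B^\top&tB\\tB^\top&\Sigma+tD\end{pmatrix}=S+tF+O(t^2)$$
is PSD. The matrix $\bar X$ is supported on $V^\perp$, and $B^\top$ annihilates its range. Hence $S_t\bar X=0$, and $Z_t=\bar X-\sigma S_t$ has positive part $\bar X$.

Since $C-S$ and $F$ lie in $\mathcal R$,
$$\delta_\sigma(Z_t)=-\sigma\mathsf P^\perp(C-S_t)=O(t^2).$$
Every matrix in $\mathcal Z_\star$ has zero off-diagonal block, so $\operatorname{dist}(Z_t,\mathcal Z_\star)=\Theta(t)$. A primal witness is treated in the same way, with the roles of the two optimal sets exchanged.

The ADMM and sGS–ADMM displacement is $(\mathsf P+\tau\mathsf P^\perp)\delta_\sigma$, so take $w_t=Z_t$. For PDHG, set $\sigma=\eta_x$ and let $w_t$ have coordinates $(Z_t,0)$ in the affine chart of [Kan26, §5]. In that chart the fixed points are $\mathcal Z_\star\times\{0\}$, and the displacement at $(Z_t,0)$ is linear in $\delta_\sigma(Z_t)$.

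Each $T$ is nonexpansive in a fixed norm, so its steps do not grow in that norm. Thus
$$\operatorname{dist}(T^kw_t,\operatorname{Fix}T)\ge c_1t-c_2kt^2$$
for positive constants $c_1,c_2$. Choose $t=\varepsilon/k$ with a small constant $\varepsilon$. ∎

## 3 A Rank Inequality for Benign SDPs

The results of this section hold for general SDPs. They limit how much rank the two optimal sets can lose together.

**Theorem 3.1 (Rank inequality).**

*(a) Suppose an SDP is strictly complementary with $r,s\ge1$ and has no stall witness. Then every optimal pair satisfies*
$$\frac{\operatorname{rank}\bar X}{r}+\frac{\operatorname{rank}\bar S}{s}\ge1. \tag{3.1}$$

*(b) Let $1\le r_0\le r$ and $1\le s_0\le s$ be integers with $r_0/r+s_0/s\ge1$. Some benign, strictly complementary SDP with compact optimal sets has maximum optimal ranks $r,s$ and minimum optimal ranks $r_0,s_0$.*

*Proof.* (a) Define two subspaces of $\mathbb R^{r\times s}$:
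$$\mathcal W=\{E_{UV}:E\in\mathcal N,\ E_{VV}=0\},\qquad \mathcal W'=\{F_{UV}:F\in\mathcal R,\ F_{UU}=0\}.$$
They are orthogonal, because $0=\langle E,F\rangle=2\langle E_{UV},F_{UV}\rangle$. If $B\perp\mathcal W$, then
$$\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}\in\bigl(\mathcal N\cap\mathbb S(V)^\perp\bigr)^\perp=\mathcal R+\mathbb S(V),$$
so $B\in\mathcal W'$. Hence $\mathcal W'=\mathcal W^\perp$.

As there is no primal witness, $B\mapsto B\bar S_{VV}$ is injective on $\mathcal W$. This gives $\dim\mathcal W\le r\operatorname{rank}\bar S$. As there is no dual witness, $B\mapsto\bar X_{UU}B$ is injective on $\mathcal W'$. This gives $\dim\mathcal W'\le s\operatorname{rank}\bar X$. The two dimensions sum to $rs$, which proves (3.1).

(b) Split $\mathbb R^{r+s}=U\oplus V$. If $r_0=r$, let $\mathcal M=\{0\}$. Otherwise let $\mathcal M\subseteq\mathbb S(U)$ be spanned by $\operatorname{diag}(-I_{r-r_0},1,0_{r_0-1})$. Define $\mathcal L\subseteq\mathbb S(V)$ likewise from $s$ and $s_0$. Given a subspace $\mathcal W\subseteq\mathbb R^{r\times s}$, put
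$$\mathcal N=\{E:E_{UU}\in\mathcal M,\ E_{UV}\in\mathcal W,\ E_{VV}\perp\mathcal L\}.$$
Minimize $\langle P_V,X\rangle$ over the PSD matrices in $P_U+\mathcal N$.

The pair $(P_U,P_V)$ is optimal and strictly complementary. The primal optimal set is the PSD part of $P_U+\mathcal M$. It is a point if $r_0=r$, and otherwise a segment whose ends have ranks $r_0$ and $r-1$. The slack set has the analogous description.

There is no witness if two conditions hold:

- $\mathcal W$ meets trivially each subspace $\{B:B\bar S_{VV}=0\}$;
- $\mathcal W^\perp$ meets trivially each subspace $\{B:\bar X_{UU}B=0\}$.

These are finitely many subspaces, of codimension at least $rs_0$ and $r_0s$, respectively. A generic $\mathcal W$ of dimension $rs_0$ meets both conditions, since $rs-rs_0\le r_0s$. Apply Theorem 2.1. ∎

The two-disk example of [Kan26, Appendix D] attains equality in (3.1), with both fractions equal to $1/2$.

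## 4 The Boolean Converse

Fix $2\le d\le n$ and an exact relaxation. Let $b_d(x)$ be the vector of square-free monomials of degree at most $d$.

A feasible matrix $X$ corresponds to a linear functional $L$ on $\mathcal P_{2d}$ that is nonnegative on squares from $\mathcal P_d$ and has $L(1)=1$. The correspondence is $p^\top Xg=L(pg)$, and the objective is $L(f)$. The space $\mathcal R$ consists of the matrices $F$ for which $b_d^\top Fb_d$ is constant on the cube. Note that $b_d^\top(p\odot g)b_d=pg$.

The optimal slacks are the certificates, and both optimal sets are compact [Kan26, Appendix B]. The space $V\subseteq\mathcal P_d$ has the description
$$g\in V\iff f-f_\star-\varepsilon g^2\text{ is a sum of squares from }\mathcal P_d\text{ for some }\varepsilon>0. \tag{4.1}$$
Indeed, $g$ lies in the range of a PSD matrix $S$ exactly when $S\succeq\varepsilon gg^\top$ for some $\varepsilon>0$. Elements of $V$ vanish at every minimizer, so $s\le N-1$.

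**Theorem 4.1 (Boolean converse).** *Let $2\le d\le n$. Suppose the order-$d$ relaxation of a nonconstant $f$ is exact and $s<N-1$. It has a stall witness under each of the following conditions:*

*(a) $s>N/(d+1)$;*

*(b) the relaxation of order $d-1$ is exact;*

*(c) the order-$d$ relaxation is strictly complementary and its certificate is not unique.*

### 4.1 Linear syzygies

A *linear syzygy* is an identity $\sum_i\ell_ig_i=0$ on the cube, where the $g_i\in V$ are linearly independent and the $\ell_i\in\mathcal P_1$ are not all zero.

**Proposition 4.2.** *If an exact relaxation of order $2\le d\le n$ has a linear syzygy and no dual witness, then $s=N-1$.*

*Proof.* Fix a minimizer $a$. Put $u=b_d(a)$ and $y_j=(1-a_jx_j)/2$. Then $uu^\top$ is optimal, $y_j(a)=0$, and $y_j(1-y_j)=0$. Let $J\subseteq\mathcal P_1$ be spanned by the coefficients of all linear syzygies.

*Step 1: $y_jJ\subseteq V$ for every $j$.* Given a linear syzygy, set
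$$F=\sum_i(y_j\ell_i)\odot g_i .$$
This is well defined because $d\ge2$. The matrix $F$ represents the zero function, so $F\in\mathcal R$. Both factors of each term vanish at $a$, so $Fu=0$. Also $P_{V^\perp}FP_{V^\perp}=0$.

Since $(uu^\top,F)$ is not a witness, $F\in\mathbb S(V)$. Therefore
$$0=2P_{V^\perp}F=\sum_iP_{V^\perp}(y_j\ell_i)\,g_i^\top .$$
Independence of the $g_i$ gives $y_j\ell_i\in V$ for all $i$.

*Step 2: $1\in J$.* Take a nonzero $\ell\in J$. The indicator of $a$ has degree $n\ge2$, so $\ell$ is nonzero at some other point. Hence $y_j\ell\ne0$ for some $j$.

By Step 1, $(1-y_j)\cdot(y_j\ell)=0$ is a linear syzygy, so $1-y_j\in J$. Choose $k\ne j$. Again by Step 1, the nonzero function $y_k(1-y_j)$ lies in $V$. It is annihilated by $y_j$, so $y_j\in J$. Adding gives $1\in J$.

*Step 3: conclusion.* Step 1 now puts every $y_j$ in $V$. For $|A|\le d-1$, the function $y_jx^A$ has the same square as $y_j$, so it lies in $V$ by (4.1). These functions span $\{g\in\mathcal P_d:g(a)=0\}$, which has dimension $N-1$. ∎

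### 4.2 Proof of Theorem 4.1

Suppose there is no stall witness. By Proposition 4.2 there is no linear syzygy. We show that (a), (b) and (c) all fail.

(a) The multiplication map $\mathcal P_1\otimes V\to\mathcal P_{d+1}$ is injective. Hence
$$(n+1)s\le N+\binom n{d+1}\le N+\frac{n-d}{d+1}N=\frac{n+1}{d+1}N,$$
so $s\le N/(d+1)$.

(b) Exactness at order $d-1$ would give a nonzero $g\in V\cap\mathcal P_{d-1}$, as $f$ is nonconstant. Then $x_1g\in V$ by (4.1). One of the functions $(1\pm x_1)g\in V$ is nonzero, and it is annihilated by $1\mp x_1$. This is a linear syzygy.

(c) Assume strict complementarity. The bound just proved gives $r=N-s\ge ds>s$.

If the certificate is not unique, move from a certificate of rank $s$ along a line toward another certificate. By compactness, this line leaves the PSD cone at a certificate of rank at most $s-1$. Apply (3.1) to that certificate and a rank-one moment optimum:
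$$\frac1r+\frac{s-1}{s}\ge1 .$$
This says $r\le s$, a contradiction. ∎

### 4.3 Consequences

**Corollary 4.3.** *An exact, strictly complementary Boolean relaxation of order $2\le d\le n$ with more than one certificate is benign if and only if its moment optimum is unique.*

*Proof.* The objective is nonconstant, since a constant has only the zero certificate. Under exactness and strict complementarity, uniqueness of the moment optimum is equivalent to $s=N-1$. Use [Kan26, Theorem 4.3] in one direction, and Theorem 4.1(c) with Proposition 2.2 in the other. ∎

**Corollary 4.4 (Unfixed spin symmetry).** *Let $f(-x)=f(x)$ and $2\le d\le n-1$. Suppose the order-$d$ relaxation of $f(x_1,\dots,x_{n-1},1)$ has a unique rank-one optimum and is strictly complementary. Then the order-$d$ relaxation of $f$ is exact and has a stall witness.*

*Proof.* The substitution $g\mapsto x_n^d\,g(x_nx_1,\dots,x_nx_{n-1})$ keeps degrees at most $d$. It turns a certificate for the restricted objective into one for $f$.

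Let $a$ minimize the restricted objective. Its strictly complementary certificate has $1-a_1x_1$ in its range. Hence $x_n^{d-1}(x_n-a_1x_1)\in V$, and this function is annihilated by $x_n+a_1x_1$. Since $f$ has two minimizers, $s\le N-2$. Proposition 4.2 gives a witness. ∎

**Remark 4.5 (Order one).** The restriction $d\ge2$ matters. For $d=1$, the space $\mathcal R$ consists of diagonal matrices, so $F\in\mathcal R$ and $F\bar X=0$ force $F=0$. There is no dual witness, and the certificate is unique. Under strict complementarity it has range $U^\perp$, which also excludes primal witnesses. Ties are then harmless.

**Remark 4.6 (Beyond the cube).** Replace the cube by a real variety contained in a sphere centered at the origin, and work modulo its vanishing ideal. Suppose a nonconstant $f$ has two minimizers $a\ne a'$ and a certificate of order $d-1\ge1$. Then order $d$ has a stall witness.

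To see this, take $0\ne g\in V$ of degree at most $d-1$. Every $x_ig$ lies in $V$, because $\sum_i(x_ig)^2$ is a positive multiple of $g^2$. Since $g(a')=0$, some $i$ has $(x_i-a_i')g\ne0$. Choose an affine $e$ with $e(a)=0$ and $e(a')=1$, and set
$$F=e\odot(x_ig)-(ex_i)\odot g .$$
This matrix represents zero and has zero $V^\perp$ block. It annihilates the evaluation vector at $a$, but not the one at $a'$. So it is a dual witness at the point mass on $a$.

## 5 Benign Ties and Their Complexity

Under strict complementarity, Theorem 4.1 leaves one case: a unique certificate of low rank. Both outcomes occur there, and telling them apart is hard.

The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems reducible in polynomial time to real polynomial feasibility. The class $\forall\mathbb R$ consists of their complements.

**Theorem 5.1.** *Fix $d\ge2$. Consider nonconstant integer objectives of degree at most $2d$. The set of those whose order-$d$ relaxation is exact, strictly complementary and not benign is $\exists\mathbb R$-complete.*

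*Every instance produced by the reduction is exact and strictly complementary, has $2^{\Omega(n)}$ minimizers, and has a unique certificate, which the reduction also outputs.*

We build polynomials whose non-trivial low-degree syzygies are indexed by a vector $c$. Such a syzygy vanishes at an optimum exactly when $c$ is proportional to a solution of a given quadratic system.

### 5.1 The polynomial system

Deciding whether integer polynomials of degree at most two have a common zero in the unit ball is $\exists\mathbb R$-complete [Sch13]. Add a slack variable and homogenize. This gives forms $v^\top G_iv$ in $v=(v_0,\dots,v_m)$, one of which is $v_1^2+\dots+v_m^2-v_0^2$. Call the input *solvable* if they have a common zero with $v_0=1$. Such a zero has entries in $[-1,1]$.

Define integer matrices $A_0,\dots,A_m$ by
$$\sum_lc_lA_lv=\Bigl((c_iv_0-c_0v_i)_i,\ (c^\top G_iv)_i\Bigr). \tag{5.1}$$
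When $v_0=1$, the first group of entries vanishes exactly when $c=c_0v$. So the input is solvable if and only if (5.1) vanishes for some $c\ne0$ and some $v$ with $v_0\ne0$.

**One block.** Introduce real variables $\xi=(\theta,h,h',w,w',v,v')$. Here $\theta\in\mathbb R^{d-2}$, the variables $h,h'$ are scalars, $w$ has the length of (5.1), and $w',v,v'\in\mathbb R^{m+1}$. Put
$$B_l=w^\top A_lv+w_l'v_l',\qquad \zeta(\xi)=\theta_1\cdots\theta_{d-2}\,\bigl(hh',\ h'w,\ h'w',\ hv,\ hv',\ (B_l)_l\bigr).$$
The entries of $\zeta$ are linearly independent forms of degree $d$, since each contains a monomial that no other contains. Also $\zeta$ is linear in $(h,w,w')$.

Write $z=(\alpha,\omega,\omega',\nu,\nu',\mu)$ for the corresponding coordinates on the target of $\zeta$, and define
$$Q_c(z)=\sum_lc_l\bigl(\omega^\top A_l\nu+\omega_l'\nu_l'-\alpha\mu_l\bigr).$$

**Lemma 5.2.**

*(a) A polynomial of degree at most $d$ that vanishes on the real cone $\mathcal O=\{\xi:\zeta(\xi)=0\}$ is a linear combination of the entries of $\zeta$.*

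*(b) The polynomials $Q$ of degree at most two with $Q\circ\zeta=0$ are exactly the $Q_c$.*

*(c) If $\nabla Q_c(z)=0$ with $c\ne0$ and $\nu_0\ne0$, the input is solvable. If the input is solvable, then $\nabla Q_c(\zeta(\xi))=0$ for some $c\ne0$ and some $\xi$ with entries in $[-1,1]$ and $\nu_0(\zeta(\xi))=1$.*

**Coupled blocks.** Take $M=2d+2$ copies $\boldsymbol\xi=(\xi^1,\dots,\xi^M)$, and put $\boldsymbol\zeta=(\zeta(\xi^j))_{j\le M}$. Let $\mathbb A$ be the affine space of sequences $\mathbf z=(z(1),\dots,z(M))$, where $z(\cdot)$ is a vector polynomial of degree at most $d$ whose coordinate $\nu_0$ equals $1$ at $0$.

Writing $\Delta$ for the forward difference in $j$, this space is cut out by
$$\Delta^{d+1}z^j=0\quad(1\le j\le d+1),\qquad \sum_{j=1}^{d+1}(-1)^{j-1}\binom{d+1}{j}\nu_0^j=1 .$$
List the scalar equations as $\gamma_i(\mathbf z)=0$. Their linear parts are independent. Set $g_i=\gamma_i\circ\boldsymbol\zeta$. Every nontrivial linear combination of the $g_i$ has degree exactly $d$.

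Let $R=M^d$, and let $\Omega$ be the set of common zeros of the $g_i$ with entries in $[-R,R]$.

**Lemma 5.3.**

*(a) The set $\Omega$ contains an integer point, and $\boldsymbol\zeta(\Omega)$ has affine hull $\mathbb A$. The polynomials of degree at most $d$ vanishing on $\Omega$ are the linear combinations of the $g_i$.*

*(b) If $\sum_ip_ig_i=0$ and all $\deg p_i\le d$, then each $p_i$ is an affine function of $\boldsymbol\zeta$. If all $\deg p_i<d$, then all $p_i=0$.*

*(c) The polynomials $\Phi$ of degree at most two with $\Phi|_{\mathbb A}=0$ and $\Phi\circ\boldsymbol\zeta=0$ are exactly*
$$\Phi_c(\mathbf z)=\sum_{j=1}^M(-1)^j\binom{M-1}{j-1}Q_c(z^j).$$

Both lemmas are proved in Appendix B.

### 5.2 Transfer to the cube

Following [RW17], replace each real variable by half the sum of its own $2K$ Boolean variables, where $K=R+d$. This quantity takes every integer value in $[-K,K]$. For a real polynomial $p$, write $\hat p$ for the resulting function on the cube.

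The next lemma collects known facts. Appendix C derives this form of them.

**Lemma 5.4.** *There is a finite family of polynomials $\chi$ on the cube, in which $\chi=1$ is the only member of degree zero, with the following properties.*

*(a) Every $\phi\in\mathcal P_d$ has a unique expansion $\phi=\sum_\chi\chi\,\hat p_\chi$ with $\deg p_\chi\le d-\deg\chi$.*

*(b) If $\sum_\chi\chi\,\hat q_\chi=0$ and all $\deg q_\chi\le2d$, then all $q_\chi=0$.*

*(c) For every real $\boldsymbol\xi$ with entries in $[-R,R]$, there is a feasible functional $L_{\boldsymbol\xi}$ such that $L_{\boldsymbol\xi}(\phi^2)=0$ if and only if all $p_\chi(\boldsymbol\xi)=0$.*

### 5.3 Proof of Theorem 5.1

Set $f=4^d\sum_i\hat g_i^{\,2}$. This polynomial has integer coefficients, and for fixed $d$ it is computable in polynomial time.

*Exactness.* The integer point of $\Omega$ gives a Boolean zero of $f$. So $f_\star=0$, and $4^d\sum_i\hat g_i\hat g_i^\top$ is a certificate. Permuting the Boolean variables within each group gives at least $2^{n/(2K)}$ minimizers.

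*Strict complementarity.* For $\boldsymbol\xi\in\Omega$, the functional $L_{\boldsymbol\xi}$ is optimal. If $\phi\in U^\perp$, all its components $p_\chi$ therefore vanish on $\Omega$. By Lemma 5.3(a) they are combinations of the $g_i$. Those with $\chi\ne1$ have degree below $d$, so they are zero. Thus
$$U^\perp\subseteq\operatorname{span}\{\hat g_i\}\subseteq V,$$
and equality holds throughout.

*The candidate witnesses.* Let $F\in\mathcal R$ satisfy $F_{UU}=0$. Then $F=\sum_i\phi_i\odot\hat g_i$ for some $\phi_i\in\mathcal P_d$. The function $\sum_i\phi_i\hat g_i$ is constant and vanishes at a minimizer, so it is zero.

Expand $\phi_i=\sum_\chi\chi\,\hat p_{i,\chi}$. Lemma 5.4(b) gives $\sum_ip_{i,\chi}g_i=0$ for each $\chi$. By Lemma 5.3(b), the components with $\chi\ne1$ vanish, and $p_{i,1}=\lambda_i\circ\boldsymbol\zeta$ with $\lambda_i$ affine. Lemma 5.3(c) then gives $\sum_i\lambda_i\gamma_i=\Phi_c$ for some $c$.

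Write $\Phi_c(\mathbf z)=\mathbf z^\top H_c\mathbf z$ with $H_c$ symmetric. Let $Y$ be the matrix whose columns are the entries of $\hat{\boldsymbol\zeta}$, viewed in $\mathcal P_d$. It has full column rank. A quadratic polynomial determines its symmetric coefficient matrix, so $F=YH_cY^\top$.

Conversely, each $\Phi_c$ vanishes on $\mathbb A$ and so has the form $\sum_i\lambda_i\gamma_i$ with $\lambda_i$ affine. Hence
$$\{F\in\mathcal R:F_{UU}=0\}=\{YH_cY^\top:c\in\mathbb R^{m+1}\}. \tag{5.2}$$
For an optimal $\bar X$ with functional $L$,
$$YH_cY^\top\bar X=0\iff L\bigl(\phi\,H_c\hat{\boldsymbol\zeta}\bigr)=0\quad\text{for all }\phi\in\mathcal P_d. \tag{5.3}$$
For $L=L_{\boldsymbol\xi}$ with $\boldsymbol\xi\in\Omega$, Lemma 5.4(c) makes this equivalent to $H_c\boldsymbol\zeta(\boldsymbol\xi)=0$.

*Uniqueness of the certificate.* Suppose $YH_cY^\top\in\mathbb S(V)$. Then (5.3) holds at every optimum, so $H_c$ annihilates $\boldsymbol\zeta(\Omega)$ and hence $\mathbb A$. The first block of a point of $\mathbb A$ is arbitrary, so $Q_c=0$ and $c=0$. Thus $\mathcal R\cap\mathbb S(V)=\{0\}$, and the certificate is unique. Its range is $U^\perp$, so there is no primal witness.

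*Correctness.* Suppose the input is solvable. Take $c$ and $\xi$ from Lemma 5.2(c), and put $\boldsymbol\xi=(\xi,\dots,\xi)\in\Omega$. Then $H_c\boldsymbol\zeta(\boldsymbol\xi)=0$, which gives a dual witness. The relaxation is not benign.

Conversely, suppose a dual witness exists. By (5.2), condition (5.3) holds for some $c\ne0$ and some optimal $L$. Put $\mathbf z=L(\hat{\boldsymbol\zeta})$. Taking $\phi=1$ gives $\nabla Q_c(z^j)=0$ for every $j$. Since $L(\hat g_i)=0$ for all $i$, we have $\mathbf z\in\mathbb A$, so some $\nu_0^j\ne0$. By Lemma 5.2(c) the input is solvable. An unsolvable input therefore yields no witness, and the relaxation is benign by Theorem 2.1.

*Membership in $\exists\mathbb R$.* Guess a Boolean point $a$, certificates $S,\bar S$ for $f-f(a)$, and feasible matrices $X,\bar X$ with
$$XS=\bar XS=0,\qquad X+S\succ0 .$$
These conditions certify exactness and strict complementarity, with $U=\operatorname{ran}X$ and $V=\operatorname{ran}S$. By Theorem 2.1 and Proposition 2.2, it remains to guess one of the following:

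- $F\in\mathcal R$ with $XFX=0$, $F\bar X=0$ and $FX\ne0$;
- $E\in\mathcal N$ with $SES=0$, $E\bar S=0$ and $ES\ne0$.

Semidefiniteness is expressed by a factorization, and nonsingularity by an inverse. The resulting formula has polynomial size. ∎

## 6 Conclusion

For exact, strictly complementary Boolean relaxations of order $d\ge2$, Kang's theorem already covers every benign instance with more than one certificate. In this class the error bound never holds with both optimal sets nontrivial. The other benign instances have a unique certificate of rank at most $N/(d+1)$, and no polynomial-time test recognizes them unless $\mathrm P=\exists\mathbb R$.

**Limitations.** The $\Omega(1/k)$ bound is a worst case over starting points that depend on $k$. It excludes a uniform local linear rate, but it does not produce a single orbit that converges sublinearly. Part (c) of Theorem 4.1 uses strict complementarity. The hard instances have degree $2d$, and all Boolean results concern the quotient formulation.

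**Open problems.** Can a nonconstant quadratic objective with tied minimizers have a benign exact relaxation at some order $d\ge2$? For fixed $d\ge2$, can a benign exact relaxation with ties have a certificate of rank proportional to $N$?

## Appendix A. Related Work

**Error bounds and splitting methods.** Local linear convergence at a strictly complementary limit is proved in [KJY25, Jia26]; see also [DLY26]. Kang [Kan26] supplies the setwise criterion, the positive Boolean theorem and the full-order counterexample on which this paper builds.

Failure of KKT metric subregularity for an SDP with multiple solutions appears in [CST16]. Kang and Yang [KY26a] identify, under strict complementarity, the cross-block directions along which the residual is of second order. They study slow regions of all three methods in [KY26b]. Proposition 2.2 is a direct version of that known mechanism. Our contribution is to show when the Boolean structure forces such directions.

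**Rank conditions.** Dimension counts relating ranks to the number of constraints are classical [AHO97, Pat98]. Zheng and Ding [ZD26] give a rank criterion for a different error bound, which concerns the equality and complementarity conditions in nonlinear SDP. Inequality (3.1) compares the relative rank losses of the two optimal sets. We are not aware of an earlier version of it.

**Real variables on the cube.** The functionals in Lemma 5.4 are products of Grigoriev's knapsack functionals [Gri01]. Raghavendra and Weitz [RW17] used them to simulate real variables by Boolean sums. The harmonic expansion is due to Blekherman; see [LPWY16, FM19].

Bilinear feasibility is known to be hard [HL13], so hardness of the kernel identities for freely chosen SDP constraints is to be expected. Theorem 5.1 establishes it for the fixed Boolean constraints, with exactness and strict complementarity guaranteed.

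## Appendix B. Proofs for the Polynomial System

### B.1 Proof of Lemma 5.2

(a) First let $d=2$, and let $p$ vanish on $\mathcal O$. The cone $\mathcal O$ contains the subspaces $(h,w,w')=0$ and $(h',v,v')=0$. Hence $p$ is bilinear in these two groups of variables.

Subtract multiples of entries of $\zeta$ to remove every monomial containing $h$ or $h'$, and every monomial $w_l'v_l'$. The remainder is a bilinear form in $(w,w')$ and $(v,v')$ that vanishes whenever all $B_l$ vanish.

Evaluating at pairs of unit vectors shows that every remaining monomial with a primed variable has coefficient zero. Any $(w,v)$ extends to a common zero of the $B_l$, by taking $w_l'=1$ and $v_l'=-w^\top A_lv$. So the remainder is zero.

For $d>2$, the cone $\mathcal O$ contains every hyperplane $\theta_i=0$. Thus $p=\theta_1\cdots\theta_{d-2}\,p'$ with $\deg p'\le2$. For each $\theta$ with nonzero entries, the case $d=2$ applies to $p'(\theta,\cdot)$. In particular $p'$ is homogeneous of degree two in the other variables. It therefore does not depend on $\theta$, and the claim follows.

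(b) Substitution gives $Q_c\circ\zeta=0$. Conversely, let $Q\circ\zeta=0$. Homogeneity and independence of the entries make $Q$ a quadratic form, so we may drop the common factor $\theta_1\cdots\theta_{d-2}$. Subtract a suitable $Q_c$ to remove all monomials $\alpha\mu_l$.

Choose a monomial order in which $w_l'v_l'$ leads $B_l$. The leading monomials of the entries of $\zeta$ are then the edges of a simple graph on the variables. Two different pairs of edges have the same product only if they are the two perfect matchings of a four-cycle.

The only four-cycles are $(h,h',w_l',v_l')$, and one matching of each corresponds to $\alpha\mu_l$. The remaining monomials of $Q$ thus have distinct leading monomials after substitution. Hence $Q=0$.

(c) The gradient of $Q_c$ in $\omega$ is $\sum_lc_lA_l\nu$, so the first claim follows from (5.1). For the second, let $v$ be a solution with $v_0=1$. Take $c=v$, set $h$ and all $\theta_i$ to $1$, and set $h',w,w',v'$ to zero. Then $\nu=v$, all other coordinates of $z$ vanish, and $\nabla Q_c(z)=0$. ∎

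### B.2 Proof of Lemma 5.3

Let $\bar\gamma_i$ be the linear part of $\gamma_i$. A polynomial of degree at most $d$ that vanishes at $0$ can take arbitrary values at any $d$ of the nodes $1,\dots,M$. Consequently,
$$\text{every nontrivial combination of the }\bar\gamma_i\text{ involves more than }d\text{ blocks.} \tag{B.1}$$

**(a)** Let $\pi$ be a scalar polynomial of degree at most $d$ with $\pi(0)=1$, and let $\nu_0(\zeta(\xi))=1$. Obtain $\xi^j$ from $\xi$ by multiplying $(h,w,w')$ by $\pi(j)$. The resulting point $\xi[\pi]$ has $\zeta(\xi^j)=\pi(j)\zeta(\xi)$, so it is a common zero of the $g_i$.

Let $\xi_\circ$ have $h$, $v_0$ and all $\theta_i$ equal to $1$, and all other entries zero. Then $\xi_\circ[1]$ is an integer point of $\Omega$.

For admissible $(\pi,\xi)$ near $(1,\xi_\circ)$, the point $\xi[\pi]$ also lies in $\Omega$. These polynomials $\pi$ span all polynomials of degree at most $d$. These vectors $\zeta(\xi)$ span the target of $\zeta$, by homogeneity and independence of its entries. Hence $\boldsymbol\zeta(\Omega)$ spans the space of all polynomial sequences of degree at most $d$. In that space $\mathbb A$ is a hyperplane avoiding the origin, so $\boldsymbol\zeta(\Omega)$ has affine hull $\mathbb A$.

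Now let $p$ have degree at most $d$ and vanish on $\Omega$. Write $p=\sum_{|I|\le d}p_I$, where $p_I$ collects the monomials involving exactly the blocks in $I$. We show by downward induction on $|I|$ that $p_I=0$ for $|I|\ge2$, and that $p_{\{j\}}$ is linear in $\zeta(\xi^j)$.

For nonempty $I$, take $\pi(t)=\prod_{j\in I}(1-t/j)$. Its values at the nodes are bounded by $R$, and it vanishes on $I$. In $\xi_\circ[\pi]$ we may therefore replace the blocks in $I$ by any small points of $\mathcal O$, including $0$, and stay in $\Omega$.

Inclusion–exclusion over the blocks set to zero shows that $\sum_{I'\supseteq I}p_{I'}$ vanishes at these points. By induction this sum equals $p_I$. Since $\mathcal O$ is a cone, $p_I$ vanishes on $\mathcal O^I$.

If $|I|\ge2$, then $p_I$ has degree below $d$ in each block. Lemma 5.2(a), applied one block at a time, gives $p_I=0$. If $|I|=1$, the same lemma gives the claimed linearity.

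Thus $p=\gamma\circ\boldsymbol\zeta$ for an affine $\gamma$. This function vanishes on $\mathbb A$, so it is a combination of the $\gamma_i$.

**(b)** For $\kappa\in\mathbb N^M$ with $1\le|\kappa|\le d$, let $p_{i,\kappa}$ be the part of $p_i$ of degree $\kappa_j$ in each block $j$. Define vectors of polynomials $P_\kappa^j$ by
$$\sum_ip_{i,\kappa}\,\bar\gamma_i(\mathbf z)=\sum_j\langle P_\kappa^j,z^j\rangle .$$
The terms of degree above $d$ in $\sum_ip_ig_i=0$ give
$$\sum_{\kappa,j}\langle P_\kappa^j,\zeta(\xi^j)\rangle=0 .$$
The $(\kappa,j)$ term has multidegree $\kappa+de_j$. Two different terms share a multidegree only when they are indexed by $(de_k,j)$ and $(de_j,k)$ with $j\ne k$.

Suppose $\kappa$ is not of the form $de_k$. Then each $(\kappa,j)$ term vanishes separately. If $\kappa_j=0$, independence of the entries of $\zeta(\xi^j)$ gives $P_\kappa^j=0$. At most $d$ blocks remain, so (B.1), applied at each point $\boldsymbol\xi$, gives $p_{i,\kappa}=0$ for all $i$.

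Suppose $\kappa=de_k$. For $j\ne k$,
$$\langle P_{de_k}^j(\xi^k),\zeta(\xi^j)\rangle=-\langle P_{de_j}^k(\xi^j),\zeta(\xi^k)\rangle .$$
If $\xi^k\in\mathcal O$, the right side vanishes for all $\xi^j$, so $P_{de_k}^j(\xi^k)=0$. By (B.1), each $p_{i,de_k}$ vanishes on $\mathcal O$. Lemma 5.2(a) makes it linear in $\zeta(\xi^k)$.

This proves the first claim. If all $\deg p_i<d$, the $p_i$ are therefore constants. They vanish because the $g_i$ are independent.

**(c)** Separate the identity $\Phi\circ\boldsymbol\zeta=0$ by multidegree. Independence of the entries of $\zeta$ removes the constant terms, the linear terms and the terms coupling two blocks. Lemma 5.2(b) then gives $\Phi=\sum_jQ_{c_j}(z^j)$.

This form is homogeneous and vanishes on $\mathbb A$. By continuity it vanishes on all polynomial sequences of degree at most $d$. Hence $\sum_j\pi(j)^2c_j=0$ whenever $\deg\pi\le d$.

Such squares span the polynomials of degree at most $2d=M-2$. On $M$ nodes, the only linear relation among the values of these polynomials, up to scale, is the $(M-1)$-th difference. So $c_j=(-1)^j\binom{M-1}{j-1}c$ for one vector $c$.

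Conversely, $j\mapsto Q_c(z(j))$ has degree at most $2d$ whenever $\deg z(\cdot)\le d$. Thus $\Phi_c$ vanishes on $\mathbb A$, and $\Phi_c\circ\boldsymbol\zeta=0$ by Lemma 5.2(b). ∎

## Appendix C. Proof of Lemma 5.4

Consider one group of $2K$ Boolean variables, with half-sum $t$. Let $\mathcal H_e$ be the space of homogeneous multilinear polynomials of degree $e$ annihilated by $\sum_i\partial/\partial x_i$.

We use the following facts for $e\le d$ [FM19, Theorems 3.6 and 3.10, Corollary 3.9, Lemma 3.12]. The dimension of $\mathcal H_e$ is $\binom{2K}e-\binom{2K}{e-1}$. These spaces have bases such that, under the uniform measure,
$$\mathbb E[\chi\chi'\mid t]=\mathbf 1_{\chi=\chi'}\prod_{0\le i<\deg\chi}\bigl((K-i)^2-t^2\bigr).$$

Take products of these basis elements across the groups, with total degree at most $d$. Conditioning on all the half-sums gives
$$\mathbb E[\chi\chi'\mid\hat{\boldsymbol\xi}]=\mathbf 1_{\chi=\chi'}\,\hat\rho_\chi , \tag{C.1}$$
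where $\rho_\chi$ has degree $2\deg\chi$ and is positive when all entries lie in $[-R,R]$.

For (b), multiply the relation by $\chi$ and use (C.1). Then $q_\chi$ vanishes at all integer points with entries in $[-R,R]$. Since $2R+1>2d$, it is the zero polynomial.

For (a), uniqueness follows from (b). In one group, the number of products $\chi t^i$ with $\deg\chi+i=e$ is $\sum_{e'\le e}\dim\mathcal H_{e'}=\binom{2K}e$. This is also the number of square-free monomials of degree $e$. Comparing dimensions gives existence.

For (c), the conditional expectation of any $\psi\in\mathcal P_{2d}$ given $\hat{\boldsymbol\xi}$ is a unique polynomial in $\hat{\boldsymbol\xi}$ of degree at most $2d$. Let $L_{\boldsymbol\xi}(\psi)$ be the value of that polynomial at $\boldsymbol\xi$. Then $L_{\boldsymbol\xi}(1)=1$, and (C.1) gives
$$L_{\boldsymbol\xi}(\phi^2)=\sum_\chi\rho_\chi(\boldsymbol\xi)\,p_\chi(\boldsymbol\xi)^2 .$$
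All the weights are positive, which proves the claim. ∎
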